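\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{A short proof of competition-based control\\ of the false discovery proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knockoffs and target-decoy competition make it possible to test many hypotheses without p-values.
In this setting the stepdown procedure FDP-SD of Luo et al.\ keeps the false discovery proportion (FDP)
at or below $\alpha$ with probability at least $1-\gamma$.
The existing proof of this guarantee has two separate probabilistic branches, which rely on monotonicity
properties of the procedure's bounds and of binomial distribution functions.
We give a half-page proof that needs none of these properties.
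It compares every outcome on which the procedure errs with the one such outcome that stops first, and
so reduces all errors to a single coin-tossing event whose probability is at most $\gamma$ by definition.
A small addition covers randomized bounds and biased null labels.
\end{abstract}

\section{Introduction}

In competition-based multiple testing each observed, or target, score is paired with an artificial decoy score.
Only hypotheses whose target beats its decoy can be reported, and the decoy wins indicate how many of the
target wins are due to chance.
This is how peptide identifications are commonly filtered in mass spectrometry~\cite{EG}, and it is also
the mechanism behind the knockoff filter of Barber and Cand\`es for variable selection~\cite{BC}.

Both methods aim at the false discovery rate, which is the mean of the false discovery proportion (FDP).
An analyst with a single list of discoveries may prefer a bound on the probability that its FDP is large.
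Luo, Ebadi, Emery, He, Noble and Keich~\cite{Luo} obtained such a bound with a stepdown procedure, FDP-SD.
Their main theorem states that its FDP exceeds a chosen threshold $\alpha$ with probability at most $\gamma$.

Freestone et al.\ have since carried this guarantee over to null labels that are independent but not
identically distributed~\cite{RESET,RGK}, taking the original result as their starting point.
The argument in~\cite{Luo} is the only proof of that result that we know of.

Here we prove the theorem, in its full generality, by an extremal argument.
Among all the outcomes on which FDP-SD errs we pick one that stops earliest.
Any outcome that runs longer has seen no more decoy wins at that point, so it has already collected at least
as many false discoveries. What remains is a single binomial probability, the very one that defines the
procedure. The complete proof is in Supplementary Section~\ref{sec:proof} and uses no outside results.

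\section{The model}

We work in the model of~\cite{Luo}.
Each of $m$ null hypotheses $H_i$ carries a score $W_i$ and a label $L_i$, which is $1$ for a target win and
$-1$ for a decoy win. The hypotheses are numbered so that $W_1\ge\dots\ge W_m$, with ties resolved without
reference to the labels. The set $N$ of true nulls may be random, and a false null may have either label.
Write $\mathcal G$ for the information consisting of the scores and their order, the set $N$, and the labels
of the false nulls.

\begin{Assumption}\label{as:fair}
Given $\mathcal G$, the labels $L_i$, $i\in N$, are independent fair signs.
\end{Assumption}

Among the first $i$ hypotheses, let $D_i$ count the decoy wins, $T_i=i-D_i$ the target wins, and $V_i$ the
target wins that are true nulls. Reporting these $T_i$ target wins gives the FDP
$Q_i=V_i/\max\{T_i,1\}$. In particular, $Q_0=0$.

\section{Controlling the FDP}

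\subsection{The FDP-SD procedure}

Fix $\alpha,\gamma\in(0,1)$, and let $F_{B(n,p)}$ be the binomial distribution function.
A list of $i-d$ discoveries has FDP above $\alpha$ when it contains at least
\[
k(i,d):=\lfloor\alpha(i-d)\rfloor+1
\]
false ones. The number of decoy wins that FDP-SD tolerates among the first $i$ hypotheses is
\begin{equation}\label{eq:delta}
\delta_i:=\max\bigl\{d\in\{-1,0,\dots,i\}:\ F_{B(k(i,d)+d,\,1/2)}(d)\le\gamma\bigr\},
\end{equation}
where $d=-1$ always qualifies. We say that \emph{check $i$ is passed} if $D_i\le\delta_i$.
Starting from $i_0:=\max\{1,\lceil(\lceil\log_2(1/\gamma)\rceil-1)/\alpha\rceil\}$, the procedure makes these
checks in turn until one fails or the list ends~\cite[Algorithm~3]{Luo}. Its cutoff is thus
\begin{equation}\label{eq:tau}
\tau:=\max\bigl\{i\in\{i_0,\dots,m\}:\ \text{checks $i_0,\dots,i$ are all passed}\bigr\},
\qquad \max\emptyset:=0,
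\end{equation}
and it reports the target wins among the first $\tau$ hypotheses.

\begin{Theorem}[{Luo et al.~\cite[Theorem 1]{Luo}}]\label{thm:main}
Under Assumption~\ref{as:fair}, $P(Q_\tau>\alpha)\le\gamma$.
\end{Theorem}

\subsection{Luo et al.'s approach to the proof}

The bound $\delta_i$ is calibrated for a fixed $i$, whereas $\tau$ is random.
For p-values, the established remedy is to condition on the false nulls and then replace the random cutoff
with a fixed index. This idea is found in Lehmann and Romano~\cite{LR} and in Guo and Romano~\cite{GR}, and
in general form in~\cite[Theorem~5.2]{Roquain} and~\cite[Proposition~7.1]{DR}.

Luo et al.\ take the first index $i\ge i_0$ at which exactly $\delta_i$ decoy wins would put the FDP above
$\alpha$. Using the monotonicity of $\delta_i$, they show that an erroneous run must reach this index.
They then bound the chance of reaching it by two comparisons of binomial distributions, one of which
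accounts for the decoy-winning false nulls.
However, the index need not exist, and the procedure can then still err by running to the end of the list.
That situation takes a second and longer argument. It rests on a lemma that
$d\mapsto F_{B(k(m,d)+d,1/2)}(d)$ is monotone, on further binomial comparisons, and on the super-uniformity
of a random variable plugged into its own distribution function.

\subsection{A shorter approach via the earliest error}

We also condition on the false nulls, but we do not give a formula for the fixed index.
We take $j$ to be the smallest cutoff of any labeling of the true nulls that results in an error.
This index exists whenever there is anything to prove, so the end of the list needs no separate treatment.

The definition also supplies a witness: a labeling that stops at $j$ with at least $k(j,\delta_j)$ false
discoveries. A labeling that outlasts the witness has at least as many true null target wins up to $j$.
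Every error therefore requires the true nulls to produce $k(j,\delta_j)$ target wins before they produce
$\delta_j+1$ decoy wins, which is the event that \eqref{eq:delta} makes unlikely.
The details are in Supplementary Section~\ref{sec:proof}.

\section{Extension and Limitation}

\subsection{Randomized bounds and biased labels}

The same argument yields a more general statement, which is not needed for Theorem~\ref{thm:main}.

\begin{Theorem}\label{thm:ext}
Let $R\in(0,1)$. Instead of Assumption~\ref{as:fair}, suppose that each true null label, given $\mathcal G$ and
the labels before it, equals $-1$ with probability at least $R$.
Let $i_0\ge1$ be any integer, and let $b=(b_{i_0},\dots,b_m)$ be a random vector, independent of
$(\mathcal G,L_1,\dots,L_m)$, such that for every $i$ and some constant $a_i\in\{0,\dots,i\}$,
\begin{equation}\label{eq:rand}
b_i\in\{a_i,a_i+1\}
\qquad\text{and}\qquad
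E\bigl[F_{B(k(i,b_i)+b_i,\,R)}(b_i)\bigr]\le\gamma .
\end{equation}
If $\tau$ is defined by \eqref{eq:tau} with the checks $D_i\le b_i$, then $P(Q_\tau>\alpha)\le\gamma$.
\end{Theorem}

The proof is in Supplementary Section~\ref{sec:proof2}.
The randomized version of FDP-SD chooses $b_i\in\{\delta_i,\delta_i+1\}$ with weights that make the
expectation in \eqref{eq:rand} equal to $\gamma$. Its validity is stated without proof in the arXiv version
of~\cite{Luo}. Theorem~\ref{thm:ext} establishes it, however the choices are coupled across $i$.
Values $R\ne1/2$ arise with multiple decoys~\cite[Section~4.1]{Luo}, once the hypotheses that count as neither
kind of win are removed from the list.

\subsection{The role of the false nulls}

Our comparison is between two labelings that agree on the false nulls.
It is useful only because the law of the true null labels remains under control when the false null labels
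are held fixed. Like the original proof, ours therefore does not cover arbitrary dependence between the
two groups.

\section{Discussion}

Our proof has one deterministic step and one probabilistic step.
It uses neither the monotonicity of $\delta_i$, nor its maximality in \eqref{eq:delta}, nor the value of $i_0$.
It never compares two binomial distributions, and decoy-winning false nulls need no separate accounting.

Several ingredients come from earlier work. The conditioning and the reduction to a fixed index were
credited above. The fact that $D_i$ grows by at most one at the failed check is also used by Luo et al.,
who deduce from it that $D_\tau=\delta_\tau$ when $0<\tau<m$.
Our probabilistic step is the negative binomial bound with which Janson and Su control the probability of
$k$ or more false discoveries~\cite[Lemma~2]{JS}. We rederive it by appending virtual true nulls, as Ebadi
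et al.\ do~\cite{Ebadi}. What is new, to our knowledge, is the choice of the index through an
earliest-stopping error, together with the direct comparison of all other errors with that one.

Luo et al.\ showed that FDP-SD is not admissible and asked whether it can be improved systematically.
Our proof bounds the probability of an explicit event that contains all the errors.
Any extra discoveries that keep the errors inside this event, for every configuration of the false nulls,
would preserve the guarantee. We leave open how much power can be gained in this way.

\section{Supplementary Material}

\subsection{Notation}

\begin{center}
\begin{tabular}{ll}
\hline
$D_i$, $T_i$ & decoy wins and target wins among the first $i$ hypotheses\\
$V_i$ & true null target wins among the first $i$ hypotheses\\
$Q_i$ & the FDP at cutoff $i$, $V_i/\max\{T_i,1\}$\\
$k(i,d)$ & the smallest integer greater than $\alpha(i-d)$\\
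$\delta_i$, $\tau$ & the bounds \eqref{eq:delta} and the cutoff \eqref{eq:tau}\\
\hline
\end{tabular}
\end{center}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Condition on $\mathcal G$, so that only the true null labels vary.
Call a labeling of the true nulls \emph{bad} if it gives $Q_\tau>\alpha$. If none is bad we are done.
Otherwise, fix a bad labeling $L^*$ whose cutoff $j$ is as small as possible, and mark its counts with a star.
Since $Q_0=0$, we have $j\ge i_0$. Put $d=\delta_j$ and $k=k(j,d)$; the numbers $j,d,k$ depend only on
$\mathcal G$. We claim that every bad labeling satisfies
\begin{equation}\label{eq:claim}
D_j\le d\qquad\text{and}\qquad V_j\ge k .
\end{equation}

A bad labeling has $\tau\ge j$, so it passes check $j$, which is the first inequality.
If $\tau=j$, then $V_j>\alpha(j-D_j)\ge\alpha(j-d)$, which gives the second. In particular, $V_j^*\ge k$.
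If $\tau>j$, then the labeling passes check $j+1$ while $L^*$ fails it, so
\[
D_j\le D_{j+1}\le\delta_{j+1}\le D^*_{j+1}-1\le D^*_j .
\]
It thus has at least as many target wins as $L^*$ among the first $j$ hypotheses.
The false nulls contribute equally to both counts, so $V_j\ge V_j^*\ge k$. This proves \eqref{eq:claim}.

Now list the true null labels in order, and append independent fair signs to make the sequence infinite.
If \eqref{eq:claim} holds, then the $k$th $+1$ in this sequence is preceded by at most $d$ terms equal to $-1$,
so at most $d$ of the first $k+d$ terms equal $-1$.
By Assumption~\ref{as:fair} and \eqref{eq:delta},
\[
P(Q_\tau>\alpha\mid\mathcal G)\le F_{B(k+d,\,1/2)}(d)\le\gamma .
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}\label{sec:proof2}

\begin{proof}
Condition on $\mathcal G$. Consider all pairs of a labeling of the true nulls and a vector
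$b\in\prod_i\{a_i,a_i+1\}$, and call a pair bad if it gives $Q_\tau>\alpha$.
If there are bad pairs, fix one, $(L^*,b^*)$, with the smallest cutoff $j\ge i_0$.
Again $j$ depends only on $\mathcal G$, and every bad pair has $D_j\le b_j$.
We claim that for every bad pair there is an $i\in\{j,j+1\}$ with
\begin{equation}\label{eq:claim2}
D_i=D_j\qquad\text{and}\qquad V_i>\alpha(j-D_j).
\end{equation}

If $\tau=j$, take $i=j$. The same choice works if $D_j\le D_j^*$, because then
\[
V_j=V_j^*+(D_j^*-D_j)>\alpha(j-D_j^*)+\alpha(D_j^*-D_j)=\alpha(j-D_j).
\]
Otherwise $\tau>j$ and $D_j>D_j^*$, so
\[
D_j\le D_{j+1}\le b_{j+1}\le b^*_{j+1}+1\le D^*_{j+1}\le D_j^*+1\le D_j .
\]
Hence $D_{j+1}=D^*_{j+1}=D_j$, and $V_{j+1}=V^*_{j+1}\ge V_j^*>\alpha(j-D_j^*)>\alpha(j-D_j)$.
So $i=j+1$ works.

List the true null labels in order, and append independent signs that equal $-1$ with probability $R$.
Condition also on $b$, and put $d=b_j$ and $k=k(j,d)\ge0$.
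By \eqref{eq:claim2}, a bad pair has $D_i\le d$ and $V_i\ge k$, so as before at most $d$ of the first $k+d$
terms equal $-1$ (this is automatic if $k=0$).

The sequence can be generated from independent uniform variables $U_n$ on $(0,1)$, by setting the $n$th term
to $-1$ when $U_n$ is at most its conditional probability of being $-1$ given the earlier terms.
That term is then $-1$ whenever $U_n\le R$. Therefore
\[
P(Q_\tau>\alpha\mid\mathcal G,b)\le F_{B(k(j,b_j)+b_j,\,R)}(b_j).
\]
Average over $b$ using \eqref{eq:rand}, and then over $\mathcal G$.
\end{proof}

\end{document}
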